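\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}

\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
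\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Minimal null-controls along exhaustions]{Convergence rates for minimal null-controls of heat and Schr\"odinger semigroups along exhaustions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study null-controls for Dirichlet Schr\"odinger semigroups along an exhaustion of an open set. If the control cost is bounded along the exhaustion for every control time, we show that the null-controls of minimal norm converge strongly to the minimal null-control of the limiting problem. If the cost in time $\tau$ is at most $K\ee^{K/\tau}$, the error is $O((\ln\rho)^{-1/2})$ for initial data supported at distance $\rho$ from the removed region. One-dimensional examples, with potential and control set depending on $\rho$, show that this rate is optimal in the class of such systems. For the heat equation on $\R^d$ controlled from equidistributed balls, with compactly supported data and exhaustion by cubes, the error is exponentially small.
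\end{abstract}

\maketitle

\section{Introduction}

Let $\Gamma\subset\R^d$ be open, $S\subset\R^d$ measurable, and $T>0$. Fix $A\in L^2_{\rm loc}(\Gamma,\R^d)$ and a real potential $V$ with $V_+\in L^1_{\rm loc}(\Gamma)$ and $V_-$ in the Kato class. Denote by $\fh$ the closed form of $(-\ii\nabla-A)^2+V$ with core $C_c^\infty(\Gamma)$. For open $\Omega\subset\Gamma$, the restriction of $\fh$ to the form closure $\cD_\Omega$ of $C_c^\infty(\Omega)$ defines the Dirichlet operator $H_\Omega$ on $L^2(\Omega)$. We fix $a\ge0$ with $H_\Gamma\ge-a$, so that also $H_\Omega\ge-a$. Functions on $\Omega$ are extended by zero, and
\[
 E_\Omega(t):=\ee^{-tH_\Omega}\chi_\Omega
\]
is regarded as an operator on $L^2(\Gamma)$.

For $u_0\in L^2(\Gamma)$ and $f\in\cU:=L^2((0,T),L^2(\Gamma))$, the system
\begin{equation}\label{eq:system}
 \partial_tu+H_\Omega u=\chi_{\Omega\cap S}f\quad\text{on }(0,T),\qquad u(0)=\chi_\Omega u_0,
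\end{equation}
has the mild solution $u(t)=E_\Omega(t)u_0+\int_0^tE_\Omega(t-s)\chi_Sf(s)\,\dd s$. We write $u(T)=E_\Omega(T)u_0+\cB_\Omega f$, so that $\cB_\Omega^*\varphi=\chi_SE_\Omega(T-\cdot)\varphi$. A \emph{null-control on $\Omega$} is a function $f=\chi_{\Omega\cap S}f$ for which $u(T)=0$. If there is one, then there is a unique one of least norm, and it lies in $\overline{\Ran\cB_\Omega^*}$. We call it the \emph{minimal null-control} $f_\Omega$ and denote the corresponding solution by $u_\Omega$.

The \emph{control cost} $C_\tau(\Omega)\in[0,\infty]$ is the supremum over $\norm{u_0}\le1$ of the least norm of a null-control in time $\tau$. It is non-increasing in $\tau$. By duality (see~\cite{TW}) it is the best constant in
\begin{equation}\label{eq:obs}
 \norm{E_\Omega(\tau)\varphi}^2\le C_\tau(\Omega)^2\int_0^\tau\norm{\chi_SE_\Omega(t)\varphi}^2\,\dd t,\qquad\varphi\in L^2(\Gamma).
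\end{equation}
Norms without a subscript are $L^2$-norms in space or in space-time.

Let $\Lambda_L=(-L/2,L/2)^d$. Seelmann and Veseli\'c proved in~\cite[Theorem~1.1]{SV} that if null-controls on $\Gamma\cap\Lambda_{L_n}$, $L_n\nearrow\infty$, converge weakly, then the limit is a null-control on $\Gamma$ and the solutions converge weakly. This does not identify the limit of the minimal null-controls. Egidi and Veseli\'c~\cite[Section~1.3]{EV} expected it to be the minimal null-control and asked for an error bound; see also~\cite{NTTV20}. An efficient bound is conjectured in~\cite[Remark~1.2]{SV}. We are not aware of an earlier answer to either question. Our aim is to estimate
\[
 \err(\Omega):=\norm{f_\Omega-f_\Gamma}+\sup_{0\le t\le T}\norm{u_\Omega(t)-u_\Gamma(t)}.
\]

\subsection{The main results}
By an \emph{exhaustion} of $\Gamma$ we mean any increasing sequence of open sets with union $\Gamma$.

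\begin{theorem}\label{thm:conv}
 Let $(\Omega_n)_n$ be an exhaustion of $\Gamma$ with $\sup_nC_\tau(\Omega_n)<\infty$ for every $\tau\in(0,T]$. Then $C_\tau(\Gamma)\le\sup_nC_\tau(\Omega_n)$, and for every $u_0\in L^2(\Gamma)$ the following hold.
 \begin{enumerate}
  \item Every weak accumulation point of a sequence of null-controls on $\Omega_n$ is a null-control on $\Gamma$. Conversely, every null-control on $\Gamma$ is the norm limit of such a sequence.
  \item $\err(\Omega_n)\to0$ as $n\to\infty$.
 \end{enumerate}
\end{theorem}

The bound on $C_\tau(\Gamma)$ and the first half of (a) are due to~\cite{SV} for the exhaustions considered there. The hypothesis of Theorem~\ref{thm:conv} holds in both applications given in~\cite{SV}. Boundedness of $(f_{\Omega_n})_n$ alone does not imply (b), see Remark~\ref{rem:bounded}. The next result makes (b) quantitative.

\begin{theorem}\label{thm:rate}
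 Let $\Omega\subset\Gamma$ be open, and let $\kappa\colon(0,T]\to[1,\infty)$ satisfy $C_\tau(\Omega),C_\tau(\Gamma)\le\kappa(\tau)$ for all $\tau\in(0,T]$. Let $\rho\ge2$, and let $u_0$ vanish on the $\rho$-neighbourhood of $\Gamma\setminus\Omega$. Then
 \begin{equation}\label{eq:rate}
  \err(\Omega)\le C(a,T)\Bigl(\kappa(T/2)^2\sqrt\delta+\frac{\kappa(\delta)^2}{\rho}\Bigr)\norm{u_0}\quad\text{for all }\delta\in(0,T].
 \end{equation}
 In particular, if $\kappa(\tau)=K\ee^{K/\tau}$ with $K\ge1$, then
 \begin{equation}\label{eq:log}
  \err(\Omega)\le C(a,T,K)(\ln\rho)^{-1/2}\norm{u_0}.
 \end{equation}
\end{theorem}

For the heat equation controlled from balls we obtain much more. Given $0<r\le G$, we call $S$ an \emph{$(r,G)$-array} if it is a union of pairwise disjoint open balls $B_j=B(z_j,r)$ and every point of $\R^d$ has distance at most $G$ from some $z_j$. No periodicity is required.

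\begin{theorem}\label{thm:exp}
 Let $\Gamma=\R^d$, $A=0$, $V=0$, and let $S$ be an $(r,G)$-array. There are $C,c>0$, depending only on $d,r,G,T$, such that
 \[
  \err(\Lambda_L)\le C\ee^{-c(L-R)}\norm{u_0}
 \]
 for all $R>0$, $u_0\in L^2(\Lambda_R)$, and $L\ge\max(R,4G)$.
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:rate} alone, however, the rate~\eqref{eq:log} cannot be improved, not even by using other null-controls on $\Omega$.

\begin{theorem}\label{thm:sharp}
 Let $\Gamma=\R$, $A=0$, and $T=1$. There is $K\ge1$ with the following property. For every sufficiently large integer $M$ there are $V\in L^\infty(\R)$, an open set $S$, and a unit vector $u_0$ supported in $(-1,0)$ such that, with $\Omega=(-M,M)$,
 \begin{enumerate}
  \item $H_\R\ge0$ and $C_\tau(\Omega),C_\tau(\R)\le K\ee^{K/\tau}$ for all $\tau\in(0,1]$;
  \item every null-control $g$ on $\Omega$ satisfies $\norm{g-f_\R}\ge(\ln M)^{-1/2}$.
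 \end{enumerate}
\end{theorem}

\begin{remark}
 In Theorem~\ref{thm:sharp} the data $V$, $S$, and $u_0$ depend on $M$, and $\norm V_\infty$ is not bounded in $M$. The theorem shows that~\eqref{eq:log} is optimal as a bound in terms of $a,T,K,\rho$. We do not determine the best rate for a fixed potential $V\ne0$, or for the heat equation with a general thick control set.
\end{remark}

Convergence of norm-optimal null-controls has been studied in one-dimensional homogenization, see~\cite{LZ,BT}. Exponential decay in space is known for linear-quadratic problems without a terminal constraint~\cite{GSW}. The constraint $u(T)=0$ is the main difficulty here, since $\cB_\Omega\cB_\Omega^*$ has in general no bounded inverse. For Theorem~\ref{thm:exp} we overcome it with a Bernstein-type inequality on the control set, Lemma~\ref{lem:bernstein}.

Section~\ref{sec:appl} specializes the results to thick and equidistributed control sets. In Section~\ref{sec:semi} we compare the semigroups on $\Omega$ and $\Gamma$, and in Section~\ref{sec:pen} we deduce Theorems~\ref{thm:conv} and~\ref{thm:rate}. Theorems~\ref{thm:exp} and~\ref{thm:sharp} are proved in Sections~\ref{sec:exp} and~\ref{sec:sharp}. Appendix~\ref{sec:app} supplies a weighted observability estimate.

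\section{Applications}\label{sec:appl}

In this section $\Gamma=\R^d$ and $A=0$.

\subsection{The heat equation with a thick control set}
A measurable set $S$ is \emph{thick} if there are $\gamma,b>0$ such that $\abs{S\cap(x+\Lambda_b)}\ge\gamma b^d$ for all $x\in\R^d$.

\begin{proposition}[{\cite[Theorems~3 and~4]{EV}}]\label{prop:EV}
 Let $V=0$ and let $S$ be thick. There is $K=K(d,\gamma,b)\ge1$ such that $C_\tau(\R^d),C_\tau(\Lambda_L)\le K\ee^{K/\tau}$ for all $\tau>0$ and $L\ge b$.
\end{proposition}

Theorems~\ref{thm:conv} and~\ref{thm:rate} now give the convergence and the error bound asked for in~\cite[Section~1.3]{EV}.

\begin{corollary}
 Let $V=0$ and let $S$ be thick. Then $\err(\Lambda_L)\to0$ as $L\to\infty$ for every $u_0\in L^2(\R^d)$. If $u_0\in L^2(\Lambda_R)$ and $L\ge\max(b,R+4)$, then
 \begin{equation}\label{eq:logcube}
  \err(\Lambda_L)\le C(\ln(L-R))^{-1/2}\norm{u_0}
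 \end{equation}
 with $C=C(d,\gamma,b,T)$.
\end{corollary}

\subsection{Bounded potentials and equidistributed control sets}
For $0<r<G/2$, a set $S=\bigcup_{j\in(G\Z)^d}B(z_j,r)$ is \emph{$(G,r)$-equidistributed} if $B(z_j,r)\subset j+\Lambda_G$ for all $j$. Such a set is an $(r,\sqrt d\,G)$-array. The following bound is proved in~\cite{NTTV18} for small $\tau$, and it extends to all $\tau$ by monotonicity.

\begin{proposition}[{\cite[Theorem~2.15]{NTTV18}}]
 Let $V\in L^\infty(\R^d)$ and let $S$ be $(G,r)$-equidistributed. There is $K=K(d,r,G,\norm V_\infty)\ge1$ such that $C_\tau(\Lambda_L)\le K\ee^{K/\tau}$ for all $\tau>0$ and $L\in G\N$.
\end{proposition}

\begin{corollary}
 Let $V\in L^\infty(\R^d)$ and let $S$ be $(G,r)$-equidistributed. Then $\err(\Lambda_L)\to0$ as $L\to\infty$ in $G\N$ for every $u_0\in L^2(\R^d)$. If $u_0\in L^2(\Lambda_R)$ and $R+4\le L\in G\N$, then~\eqref{eq:logcube} holds with $C=C(d,r,G,\norm V_\infty,T)$. If in addition $V=0$ and $L\ge4\sqrt d\,G$, then $\err(\Lambda_L)\le C\ee^{-c(L-R)}\norm{u_0}$.
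\end{corollary}

\section{Comparison of Schr\"odinger semigroups}\label{sec:semi}

The first lemma is an instance of monotone convergence of forms~\cite{Si}.

\begin{lemma}\label{lem:strong}
 For every exhaustion $(\Omega_n)_n$ and every $v\in L^2(\Gamma)$ one has $E_{\Omega_n}(t)v\to E_\Gamma(t)v$ uniformly in $t\in[0,T]$.
\end{lemma}

\begin{proof}
 Put $J=(H_\Gamma+a+1)^{-1}$ and $J_n=(H_{\Omega_n}+a+1)^{-1}\chi_{\Omega_n}$. With respect to the inner product $\fh+a+1$, the vector $J_nv$ is the orthogonal projection of $Jv$ onto $\cD_{\Omega_n}$. These spaces increase, and their union contains $C_c^\infty(\Gamma)$. Hence $J_n\to J$ strongly.

 For $t>0$ we have $E_{\Omega_n}(t)=\phi_t(J_n)$ and $E_\Gamma(t)=\phi_t(J)$, where $\phi_t(s)=\ee^{t(a+1-1/s)}$, $\phi_t(0)=0$, is continuous on $[0,1]$. This gives strong convergence for fixed $t$. The maps $t\mapsto E_{\Omega_n}(t)J_n$ are Lipschitz on $[0,T]$, uniformly in $n$. The convergence is therefore uniform in $t$ for $v\in\Ran J$, and by density for all $v$.
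\end{proof}

The second lemma applies Davies' exponential weights~\cite{Da} to a matrix-valued multiplier.

\begin{lemma}\label{lem:comm}
 Let $\theta\in C^\infty(\R^d,[0,1])$ vanish near $\Gamma\setminus\Omega$ and satisfy $\abs{\nabla\theta}\le l$ with $l>0$. Then
 \[
  \norm{\theta E_\Gamma(t)-E_\Omega(t)\theta}\le\ee^{at+1}l\sqrt t\quad\text{for all }t\ge0.
 \]
\end{lemma}

\begin{proof}
 On $L^2(\Gamma)\oplus L^2(\Omega)$ consider $\mathbf H=H_\Gamma\oplus H_\Omega$, its form $\mathbf h$, and the bounded self-adjoint operator $\Theta(v_1,v_2)=(\theta v_2,\theta v_1)$. For real $s$, multiplication by $\cosh(s\theta)$ preserves $\cD_\Gamma$ and $\cD_\Omega$, and multiplication by $\sinh(s\theta)$ maps $\cD_\Gamma$ into $\cD_\Omega$. Thus $\ee^{s\Theta}$ preserves the domain of $\mathbf h$.

 With $v_\pm=(v_1\pm v_2)/\sqrt2$ we have $\mathbf h(v,v')=\fh(v_+,v'_+)+\fh(v_-,v'_-)$ and $(\ee^{s\Theta}v)_\pm=\ee^{\pm s\theta}v_\pm$. The product rule gives
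 \[
  \Re\mathbf h(\ee^{-s\Theta}v,\ee^{s\Theta}v)=\mathbf h(v,v)-s^2\norm{\abs{\nabla\theta}v}^2\ge-(a+s^2l^2)\norm v^2.
 \]
 Differentiating $\norm{\ee^{s\Theta}\ee^{-t\mathbf H}v}^2$ in $t$, and using that $\ee^{\ii s\Theta}$ is unitary, we get
 \[
  \norm{\ee^{z\Theta}\ee^{-t\mathbf H}\ee^{-z\Theta}}\le\ee^{t(a+\abs z^2l^2)},\qquad z\in\C.
 \]
 For $t>0$, Cauchy's estimate on $\abs z=1/(l\sqrt t)$ yields $\norm{[\Theta,\ee^{-t\mathbf H}]}\le\ee^{at+1}l\sqrt t$. The operator in the claim is the lower left entry of this commutator.
\end{proof}

\section{Penalization and proof of Theorems~\ref{thm:conv} and~\ref{thm:rate}}\label{sec:pen}

In this section $C$ depends only on $a$ and $T$. We use the penalized Hilbert Uniqueness Method, see, e.g.,~\cite{Bo}. For $\eta>0$ set
\begin{equation}\label{eq:pen}
 \varphi_\Omega^\eta=-(\cB_\Omega\cB_\Omega^*+\eta^2)^{-1}E_\Omega(T)u_0,\qquad f_\Omega^\eta=\cB_\Omega^*\varphi_\Omega^\eta.
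\end{equation}
We need a bound on $f_\Omega-f_\Omega^\eta$ that depends on $\Omega$ only through the cost. It comes from the dependence of the minimal norm on the control time; for related continuity results see~\cite{WZ}.

\begin{lemma}\label{lem:pen}
 Let $k\ge\max(1,C_{T/2}(\Omega))$ be finite, $0<\delta\le T$, and $\eta\,C_\delta(\Omega)\le1$. Then
 \[
  \norm{f_\Omega-f_\Omega^\eta}\le Ck^2\sqrt\delta\,\norm{u_0},\qquad
  \norm{f_\Omega^\eta}^2+\eta^2\norm{\varphi_\Omega^\eta}^2\le k^2\norm{u_0}^2.
 \]
\end{lemma}

\begin{proof}
 We drop the index $\Omega$ and assume $\norm{u_0}=1$. Let $g$ be the minimal null-control in time $T+\delta$, so that $\norm g\le\norm f\le k$. It is an $L^2$-limit of functions $g_n=\chi_SE(T+\delta-\cdot)\varphi_n$. By~\eqref{eq:obs}, these satisfy $\norm{g_n(s)}\le k\norm{g_n}$ for $s\le\delta$. Hence $\norm{g(s)}\le k^2$ for almost every $s\in(0,\delta)$.

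 Let $v$ be the state reached with $g$ at time $\delta$. By the spectral theorem, $\norm{E(T/2+\delta)-E(T/2)}\le C\delta$, and so $\norm{E(T/2)(u_0-v)}\le Ck^2\delta$. Acting only on $(T/2,T)$, we can steer $u_0-v$ to zero with a control of norm at most $Ck^3\delta$. Moreover, $g(\cdot+\delta)$ steers $v$ to zero in time $T$. Thus $\norm f\le\norm g+Ck^3\delta$, and
 \begin{equation}\label{eq:lip}
  \norm f^2-\norm g^2\le Ck^4\delta.
 \end{equation}

 The function $f^\eta$ minimizes $I(h)=\norm h^2+\eta^{-2}\norm{E(T)u_0+\cB h}^2$, and its final state is $-\eta^2\varphi^\eta$. Steering this state to zero on $(T,T+\delta)$ shows that
 \[
  \norm g^2\le\norm{f^\eta}^2+\eta^2\norm{\varphi^\eta}^2=I(f^\eta).
 \]
 Since $I$ is quadratic, $I(f^\eta)+\norm{f-f^\eta}^2\le I(f)=\norm f^2$. Together with~\eqref{eq:lip}, this gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
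 The first step follows~\cite{SV}. By Lemma~\ref{lem:strong} we may pass to the limit in~\eqref{eq:obs}, which bounds $C_\tau(\Gamma)$. Moreover, $\cB_{\Omega_n}^*\to\cB_\Gamma^*$ strongly, so the identity $E_{\Omega_n}(T)u_0+\cB_{\Omega_n}g_n=0$ passes to weak limits.

 Now let $g$ be a null-control on $\Gamma$ with solution $u$, and let $0<\delta<T/2$. Let $h^\delta$ be the minimal null-control on $\Gamma$ in time $T/2$ for the datum $u_0-u(\delta)$. Extend $g$ and $h^\delta$ by zero in time, and set $g^\delta=g(\cdot+\delta)+h^\delta$. Then $g^\delta$ steers $u_0$ to zero at time $T-\delta$ and vanishes afterwards, and $g^\delta\to g$ in $\cU$ as $\delta\to0$.

 For fixed $\delta$, apply $\chi_{\Omega_n}g^\delta$ on $\Omega_n$. By Lemma~\ref{lem:strong}, the state at time $T-\delta$ tends to zero as $n\to\infty$. Since $\sup_nC_\delta(\Omega_n)<\infty$, it can be removed on $(T-\delta,T)$ by a control whose norm tends to zero. The distance from $g$ to the set of null-controls on $\Omega_n$ therefore has upper limit at most $\norm{g-g^\delta}$. Letting $\delta\to0$ proves (a).

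 Taking $g=f_\Gamma$ gives $\limsup\norm{f_{\Omega_n}}\le\norm{f_\Gamma}$. Every weak accumulation point of $(f_{\Omega_n})_n$ is thus a null-control of norm at most $\norm{f_\Gamma}$, hence equals $f_\Gamma$. So $f_{\Omega_n}\to f_\Gamma$ weakly and, by the bound on the norms, strongly. Uniform convergence of the solutions follows from Lemma~\ref{lem:strong} and dominated convergence.
\end{proof}

\begin{remark}\label{rem:bounded}
 Let $A=0$, $V=0$, $\Gamma=\bigcup_{n\ge1}(2n,2n+2)$, $\Omega_n=\Gamma\cap\Lambda_{4n+2}$, and $S=\bigcup_n(2n+1-2^{-n},2n+2)$. With $I_n=(2n,2n+1)$, choose $\eps_n>0$ such that the minimal null-control on $I_n$ for $\eps_n\sin(\pi x)$ has norm one. Testing the equation with $\sin(\pi x)$ shows that $\eps_n\le C2^{-n}$, so $u_0=\sum_n\eps_n\chi_{I_n}\sin(\pi x)$ belongs to $L^2(\Gamma)$. The costs on the intervals $(2n,2n+2)$ are uniformly bounded. Hence $(f_{\Omega_n})_n$ is bounded, but it has no norm convergent subsequence, since $\norm{\chi_{I_n}f_{\Omega_n}}=1$.
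\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
 Assume $\norm{u_0}=1$ and put $\eta=1/\kappa(\delta)\le1$. Choose $\theta$ as in Lemma~\ref{lem:comm} with $l=2/\rho$ and $\theta u_0=u_0$. For operators $Y_\Gamma$ and $Y_\Omega$ write $D(Y)=\theta Y_\Gamma-Y_\Omega\theta$. By Lemma~\ref{lem:comm}, the operators $D(E(t))$, $t\le T$, and $D(\cB)$, $D(\cB^*)$ have norm at most $C/\rho$. For $J=(\cB\cB^*+\eta^2)^{-1}$ the resolvent identity gives
 \[
  D(\cB^*J)=D(\cB^*)J_\Gamma-\cB_\Omega^*J_\Omega\bigl(D(\cB)\cB_\Gamma^*+\cB_\Omega D(\cB^*)\bigr)J_\Gamma.
 \]
 On both domains, $\norm J\le\eta^{-2}$, $\norm{\cB^*J}\le\eta^{-1}$, and $\norm{\cB^*J\cB}\le1$. Consequently,
 \[
  \norm{\theta f_\Gamma^\eta-f_\Omega^\eta}=\norm{D(\cB^*JE(T))u_0}\le C\eta^{-2}/\rho.
 \]
 With $\eps=\kappa(T/2)^2\sqrt\delta+\kappa(\delta)^2/\rho$, Lemma~\ref{lem:pen} yields $\norm{\theta f_\Gamma-f_\Omega}\le C\eps$. Furthermore, $\theta u_\Gamma(t)-u_\Omega(t)$ equals
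 \[
  D(E(t))u_0+\int_0^t\bigl(D(E(t-s))f_\Gamma(s)+E_\Omega(t-s)(\theta f_\Gamma-f_\Omega)(s)\bigr)\,\dd s,
 \]
 which has norm at most $C\eps$ because $\norm{f_\Gamma}\le\kappa(\delta)$. The same estimates hold with $\Omega$ replaced by $\Gamma$ and with the same $\theta$. The triangle inequality proves~\eqref{eq:rate}. For~\eqref{eq:log}, take $\delta=\min(T,4K/\ln\rho)$.
\end{proof}

\section{Localization of the heat flow and proof of Theorem~\ref{thm:exp}}\label{sec:exp}

Throughout this section, $\ee^{t\Delta}$ is convolution with the heat kernel $p_t$ on $\R^d$, the set $S$ is an $(r,G)$-array, and constants depend only on $d,r,G,T$. An \emph{$l$-weight} is a function $w>0$ on $\R^d$ such that $\ln w$ has Lipschitz constant at most $l$. We write
\[
 \norm U_{w,S}=\norm{wU}_{L^2((0,T)\times S)},\qquad[\varphi]_w=\norm{\ee^{t\Delta}\varphi}_{w,S}.
\]
For every $1$-weight $w$ and every $\varphi$ with $w\varphi\in L^2(\R^d)$ one has
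\begin{equation}\label{eq:wobs}
 \norm{w\ee^{t\Delta}\varphi}+\Bigl(\sum_jw(z_j)^2M_j(t)^2\Bigr)^{1/2}\le C\ee^{C/t}[\varphi]_w,\qquad0<t\le T.
\end{equation}
Here $M_j(t)$ is the maximum modulus of the entire function $\ee^{t\Delta}\varphi$ on $\{z\in\C^d:\abs{z-z_j}\le3G\}$. The proof uses standard arguments and is given in Appendix~\ref{sec:app}.

The loss $\eta^{-2}$ in the previous section arose from measuring commutators against $\norm\varphi$. The next lemma allows us to measure them against $[\varphi]_w$ instead. It is essential that the same set $S$ appears on both sides.

\begin{lemma}\label{lem:bernstein}
 If $w$ is a $1$-weight and $w\varphi\in L^2(\R^d)$, then
 \[
  \norm{t\nabla\ee^{t\Delta}\varphi}_{w,S}\le C[\varphi]_w.
 \]
\end{lemma}

\begin{proof}
 Assume $[\varphi]_w=1$ and put $U(t)=\ee^{t\Delta}\varphi$.

 \emph{Step 1: the time derivative.} The $L^2$-valued function $Y(t)=w\chi_SU(t)$ is holomorphic for $\Re t>0$. If $\abs{\arg t}\le\pi/6$ and $\abs t\le2T$, then $t'=t-\abs t/2$ satisfies $\Re t'\ge\abs{t'}/5$, so that $\int\abs{p_{t'}(y)}\ee^{\abs y}\dd y\le C$. By~\eqref{eq:wobs} at time $\abs t/2$ we get $\norm{Y(t)}\le C\ee^{C/\abs t}$ for such $t$. For $\abs{\arg z}\le\pi/6$ define
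 \[
  Z(z)=zs^{-2}Y(1/s),\qquad s=z+1/T.
 \]
 Then $\norm{Z(z)}\le C\abs z\ee^{C\abs z}$ and $\int_0^\infty\norm{Z}^2\dd z\le\int_0^T\norm Y^2\dd t=1$. For $\eps>0$ consider the Fourier transform
 \[
  \widehat Z_\eps(\xi)=\int_0^\infty Z(z)\ee^{-\eps z^2}\ee^{-\ii\xi z}\,\dd z.
 \]
 Rotate the path to the ray $\arg z=-\operatorname{sgn}(\xi)\pi/6$. For $\abs\xi\ge\xi_0$, with $\xi_0$ large and independent of $\eps$, this gives
 \[
  \norm{\widehat Z_\eps(\xi)}\le C\int_0^\infty y\,\ee^{Cy-\abs\xi y/2}\dd y\le C\xi^{-2}.
 \]
 Using Plancherel's theorem for $\abs\xi\le\xi_0$, we see that $\xi\widehat Z_\eps$ is bounded in $L^2$, uniformly in $\eps$. Hence $\int_0^\infty\norm{Z'}^2\dd z\le C$. Now
 \[
  Z'(z)=(s^{-2}-2zs^{-3})Y(1/s)-zs^{-4}Y'(1/s).
 \]
 The first term has $L^2$-norm at most $C$, and $z\ge s/2$ for $s\ge2/T$. Substituting $t=1/s$ yields $\int_0^{T/2}t^4\norm{Y'(t)}^2\dd t\le C$. On $[T/2,T]$, Cauchy's estimate bounds $Y'$. Therefore
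 \begin{equation}\label{eq:time}
  \norm{t^2\Delta U}_{w,S}\le C.
 \end{equation}

 \emph{Step 2: the angular derivatives.} On each ball $B_j$, let $\cR$ be the generator of the rotations about $z_j$ in a given coordinate plane. (For $d=1$ there is none.) Decompose $U(t)=\sum_{m\in\Z}U_m$ orthogonally in $L^2(B_j)$ with $\cR U_m=\ii mU_m$. Rotations by complex angles $\alpha$ with $\abs{\Im\alpha}\le1$ map $B_j$ into $\{\abs{z-z_j}\le3G\}$. Shifting the contour in the Fourier integral for $U_m$ thus gives $\norm{U_m}_{L^2(B_j)}\le C\ee^{-\abs m}M_j(t)$. For every $n>0$ it follows that
 \[
  \norm{\cR^2U(t)}_{L^2(B_j)}\le n^2\norm{U(t)}_{L^2(B_j)}+C\ee^{-n/2}M_j(t).
 \]
 Take $n=C'/t$ with $C'$ so large that $\ee^{-n/2}$ compensates the factor $\ee^{C/t}$ in~\eqref{eq:wobs}. Since $w$ is comparable to $w(z_j)$ on $B_j$, we obtain
 \begin{equation}\label{eq:angle}
  \norm{t^2\cR^2U}_{w,S}\le C.
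 \end{equation}

 \emph{Step 3: interpolation.} For smooth $v$, with norms in $L^2(B_j)$ and the sum over all coordinate planes, we have
 \begin{equation}\label{eq:ball}
  \norm{\nabla v}^2\le C\norm v\Bigl(\norm v+\norm{\Delta v}+\sum_\cR\norm{\cR^2v}\Bigr).
 \end{equation}
 Indeed, on $B(z_j,r/2)$ this is Caccioppoli's inequality. On the remaining shell, with $\varrho=\abs{x-z_j}$, use $\abs{\nabla v}^2=\abs{\partial_\varrho v}^2+\varrho^{-2}\sum\abs{\cR v}^2$ and $\norm{\cR v}^2\le\norm v\norm{\cR^2v}$. For the radial derivative, apply $\norm{y'}^2\le C\norm y(\norm y+\norm{y''})$ on $(r/2,r)$ to $y=\varrho^{(d-1)/2}v$, for which
 \[
  y''=\varrho^{(d-1)/2}\Bigl(\Delta v-\varrho^{-2}\sum_\cR\cR^2v+\frac{(d-1)(d-3)}{4\varrho^2}v\Bigr),
 \]
 and integrate over the directions.

 Finally, apply~\eqref{eq:ball} to $U(t)$, multiply by $t^2w(z_j)^2$, sum over $j$, and integrate in $t$. The claim follows from~\eqref{eq:time} and~\eqref{eq:angle}.
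\end{proof}

\begin{corollary}\label{cor:galilei}
 There is $K_1>0$ such that for all $\frac12$-weights $w$, all $\varphi$ with $w\varphi\in L^2(\R^d)$, and all $\zeta\in\C^d$ with $\abs{\Re\zeta}\le\frac12$,
 \begin{equation}\label{eq:gal}
  \norm{\ee^{-\zeta\cdot x}\ee^{t\Delta}(\ee^{\zeta\cdot x}\varphi)-\ee^{t\Delta}\varphi}_{w,S}\le(\ee^{K_1\abs\zeta}-1)[\varphi]_w.
 \end{equation}
 In particular, $[\ee^{\zeta\cdot x}\varphi]_{w\abs{\ee^{-\zeta\cdot x}}}\le\ee^{K_1\abs\zeta}[\varphi]_w$.
\end{corollary}

\begin{proof}
 The function $W(s)=\ee^{-s\zeta\cdot x}\ee^{t\Delta}(\ee^{s\zeta\cdot x}\varphi)$, $0\le s\le1$, is the convolution of $\varphi$ with $\ee^{-s\zeta\cdot y}p_t(y)$. Since $-yp_t=2t\nabla p_t$, we have
 \[
  W'(s)=2\ee^{-s\zeta\cdot x}\,t\,\zeta\cdot\nabla\ee^{t\Delta}(\ee^{s\zeta\cdot x}\varphi).
 \]
 Lemma~\ref{lem:bernstein} with the $1$-weight $w\abs{\ee^{-s\zeta\cdot x}}$ gives $\norm{W'(s)}_{w,S}\le K_1\abs\zeta\norm{W(s)}_{w,S}$. Now use Gronwall's lemma.
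\end{proof}

Fix $\mu>0$ with $(2d+1)\mu\le1/2$ and $\ee^{2K_1\mu}\le3/2$. An argument of Combes--Thomas type~\cite{CT} shows that the penalized controls decay exponentially, uniformly in $\eta$.

\begin{lemma}\label{lem:decay}
 Let $u_0$ have compact support, $\eta>0$, and $\varphi=\varphi^\eta_{\R^d}$. For $\xi\in\R^d$ with $\abs\xi\le\mu$ one has $\ee^{\xi\cdot x}\varphi\in L^2(\R^d)$ and $[\varphi]_{\ee^{\xi\cdot x}}\le C\norm{\ee^{\xi\cdot x}u_0}$.
\end{lemma}

\begin{proof}
 The operators $Q_\zeta=\int_0^T\ee^{\zeta\cdot x}\ee^{t\Delta}\chi_S\ee^{t\Delta}\ee^{-\zeta\cdot x}\dd t$ are bounded on $L^2(\R^d)$ and entire in $\zeta$, and $Q_\zeta$ is unitarily equivalent to $Q_{\Re\zeta}$. Let $w=\ee^{\xi\cdot x}$ and $w\psi\in L^2$. By~\eqref{eq:gal} with $\zeta=2\xi$,
 \begin{equation}\label{eq:accr}
  \Re\langle Q_\xi w\psi,w\psi\rangle=\Re\int_0^T\langle\chi_Sw\ee^{t\Delta}\psi,w^{-1}\ee^{t\Delta}w^2\psi\rangle\,\dd t\ge\tfrac12[\psi]_w^2.
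 \end{equation}
 Hence $v_\zeta=-(Q_\zeta+\eta^2)^{-1}\ee^{\zeta\cdot x}\ee^{T\Delta}u_0$ is holomorphic near the tube $\abs{\Re\zeta}\le\mu$. It equals $\ee^{\zeta\cdot x}\varphi$ for imaginary $\zeta$. Pairing with compactly supported functions and using the identity theorem, we see that this holds throughout the tube. Thus $w\varphi\in L^2$ and $(Q_\xi+\eta^2)w\varphi=-w\ee^{T\Delta}u_0$. By~\eqref{eq:accr}, \eqref{eq:wobs}, and Corollary~\ref{cor:galilei},
 \[
  \tfrac12[\varphi]_w^2\le\norm{wu_0}\norm{w^{-1}\ee^{T\Delta}w^2\varphi}\le C\norm{wu_0}[w^2\varphi]_{1/w}\le C\norm{wu_0}[\varphi]_w.\qedhere
 \]
\end{proof}

Next we construct a cut-off function that acts boundedly with respect to $[\,\cdot\,]_w$ and decays doubly exponentially. Given $\ell>0$, let $\nu$ run through the $2d$ signed coordinate vectors, and set
\[
 D(x)=\abs x_\infty-\ell,\qquad y_\nu=\ee^{2\mu(\nu\cdot x-\ell)},\qquad\theta_\nu=\ee^{-y_\nu},\qquad\theta=\prod_\nu\theta_\nu.
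\]
With $D_\pm=\max(\pm D,0)$ we have
\begin{equation}\label{eq:double}
 \theta\,\ee^{\mu D_+}\le\exp(\mu D_+-\ee^{2\mu D})\le\exp(-\tfrac12\ee^{2\mu D}).
\end{equation}

\begin{lemma}\label{lem:cut}
 If $w$ is a $\mu$-weight and $w\varphi\in L^2(\R^d)$, then
 \[
  [\theta\varphi]_{w\ee^{\mu D_+}}+[(1-\theta)\varphi]_{w\ee^{\mu D_-}}\le C[\varphi]_w,
 \]
 with $C$ independent of $\ell$.
\end{lemma}

\begin{proof}
 Let $\Gamma_{\rm E}$ be Euler's Gamma function. For $y>0$, the Mellin integral $\frac1{2\pi\ii}\int\Gamma_{\rm E}(z)y^{-z}\dd z$ equals $\ee^{-y}$ along $\Re z=\frac12$ and $\ee^{-y}-1$ along $\Re z=-\frac12$. On both lines, $\abs{\Gamma_{\rm E}(z)}\le C\ee^{-\pi\abs z/2}$. For every $\frac12$-weight $\tilde w$ with $\tilde w\psi\in L^2$, Corollary~\ref{cor:galilei} gives $[y_\nu^{-z}\psi]_{\tilde wy_\nu^{\Re z}}\le(3/2)^{\abs z}[\psi]_{\tilde w}$ on these lines. Integration yields
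 \[
  [\theta_\nu\psi]_{\tilde wy_\nu^{1/2}}+[(1-\theta_\nu)\psi]_{\tilde wy_\nu^{-1/2}}\le C[\psi]_{\tilde w}.
 \]
 Use the first bound on $\{y_\nu\ge1\}$ and the second on $\{y_\nu<1\}$. As the two functions add up to $\psi$, this gives
 \[
  [\theta_\nu\psi]_{\tilde w\max(1,y_\nu^{1/2})}+[(1-\theta_\nu)\psi]_{\tilde w\max(1,y_\nu^{-1/2})}\le C[\psi]_{\tilde w}.
 \]
 Apply the estimate for the first term $2d$ times. All weights that occur are $\frac12$-weights, and $\prod_\nu\max(1,y_\nu^{1/2})\ge\ee^{\mu D_+}$. This bounds $\theta\varphi$. For $(1-\theta)\varphi$, order the vectors $\nu$, write $1-\theta=\sum_\nu(1-\theta_\nu)\prod_{\nu'<\nu}\theta_{\nu'}$, and use $\max(1,y_\nu^{-1/2})\ge\ee^{\mu D_-}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
 Assume $\norm{u_0}=1$. Every cube of side $4G$ contains one of the balls $B_j$, so Proposition~\ref{prop:EV} bounds the costs on $\R^d$ and $\Lambda_L$ by $K\ee^{K/\tau}$. In particular, $f=f_{\R^d}$ and $f_L=f_{\Lambda_L}$ have norm at most $C$, and we may assume that $\rho=(L-R)/4$ is large. Take $\ell=(L+R)/4$, so that
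 \[
  \Lambda_R=\{D<-\rho\},\qquad\Lambda_L=\{D<\rho\}.
 \]
 Let $S'$ consist of the balls $B_j\subset\Lambda_L$ and their images under the group generated by the reflections in the faces of $\Lambda_L$. Then $S'$ agrees with $S$ on $\{D\le\rho/2\}$. Both sets are $(r,(1+2\sqrt d)G)$-arrays, and we take $\mu$ and the other constants above for these parameters. We write $[\,\cdot\,]'_w$ for the norm defined with $S'$.

 With a constant $c_1\in(0,\mu/2]$ to be chosen below, set
 \[
  n=\lfloor c_1\rho\rfloor,\qquad\delta=2^{-n}T,\qquad\eta^{-1}=K\ee^{K/\delta}.
 \]
 We write $X\approx Y$ if $X-Y$ has norm at most $C\ee^{-c\rho}$, and we put $\cE v=\ee^{(T-\cdot)\Delta}v$. Let $\varphi=\varphi_{\R^d}^\eta$, and let $\psi$ be the extension of $\varphi^\eta_{\Lambda_L}$ to $\R^d$ by odd reflections. Lemma~\ref{lem:pen} and the method of images give
 \begin{equation}\label{eq:approx}
  f\approx\chi_S\cE\varphi,\qquad f_L\approx\chi_{S\cap\Lambda_L}\cE\psi.
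 \end{equation}

 \emph{Step 1: cutting off.} The weight $w_1=\ee^{\mu(D+\rho)_+}$ is bounded by $1+\sum_\nu\ee^{\mu(\nu\cdot x-R/2)}$. Hence $[\varphi]_{w_1}\le C$ by Lemma~\ref{lem:decay}. Since $(D+\rho)_++D_-\ge\rho$, Lemma~\ref{lem:cut} and~\eqref{eq:approx} yield
 \begin{equation}\label{eq:phi}
  [\theta\varphi]_1\le C,\qquad f\approx\chi_S\cE(\theta\varphi),\qquad\chi_{\{D>-\rho/2\}}f\approx0.
 \end{equation}
 Let $w_0=\ee^{-\mu D_+}$. On $\Lambda_L+Lk$, $k\in\Z^d$, one has $D\ge L(\abs k_\infty-1)$. Summing over these cubes and using Lemma~\ref{lem:pen}, we get $\norm{w_0\psi}\le C/\eta$ and $[\psi]'_{w_0}\le C$. By Lemma~\ref{lem:cut},
 \begin{equation}\label{eq:psi}
  [\theta\psi]'_1\le C,\qquad[(1-\theta)\psi]'_{\ee^{-\mu D}}\le C.
 \end{equation}

 \emph{Step 2: smallness near $\partial\Lambda_L$.} We claim that for $v\in\{\theta\varphi,\theta\psi\}$,
 \begin{equation}\label{eq:tail}
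  \sup_{0\le t\le T}\norm{\chi_{\{D>\rho/2\}}\ee^{t\Delta}v}\approx0.
 \end{equation}
 By~\eqref{eq:double} and $1/\delta\le2^{\mu\rho/2}/T$, we have $\norm v\le C\ee^{K/\delta}$ and
 \[
  \norm{\chi_{\{D>\rho/4\}}v}\le C\exp\bigl(K/\delta-\tfrac12\ee^{\mu\rho/2}\bigr)\le C\ee^{-\rho}.
 \]
 The first of these bounds, together with~\eqref{eq:wobs}, \eqref{eq:phi}, and~\eqref{eq:psi}, gives $\norm{\ee^{t\Delta}v}\le C\ee^{K_2/\max(t,\delta)}$ on $[0,T]$, where $K_2$ does not depend on $c_1$.

 Let $t_0=0$ and $t_k=2^{k-1}\delta$ for $1\le k\le n+1$. For $0\le k\le n$ put $d_k=t_{k+1}-t_k=\max(t_k,\delta)$ and $h_k=2(K_2+\rho d_k)^{1/2}$. We use the Davies--Gaffney estimate~\cite{Da},
 \begin{equation}\label{eq:DG}
  \norm{\chi_X\ee^{t\Delta}\chi_Y}\le\ee^{-\dist(X,Y)^2/(4t)}.
 \end{equation}
 For $t_k\le t\le t_{k+1}$ and $s\in\R$ it gives
 \[
  \norm{\chi_{\{D>s+h_k\}}\ee^{t\Delta}v}\le\norm{\chi_{\{D>s\}}\ee^{t_k\Delta}v}+C\ee^{-\rho}.
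 \]
 Now $\sum_kh_k\le2\sqrt{K_2}(n+1)+C\sqrt\rho$. Fix $c_1$ so small that this is at most $\rho/4$ for large $\rho$. Iteration then bounds the supremum in~\eqref{eq:tail} by $C(n+2)\ee^{-\rho}$.

 \emph{Step 3: passing to the cube.} Choose $\omega\in C_c^\infty(\Lambda_L)$ with $\omega=1$ on $\{D\le\rho/2\}$ and $C^2$-norm at most $C$. Let $v\in L^2(\R^d)$ and $U=\ee^{t\Delta}v$. Then $\omega U-E_{\Lambda_L}(t)\omega v$ solves the Dirichlet heat equation with zero initial value and source $U\Delta\omega-2\operatorname{div}(U\nabla\omega)$. The energy estimate gives
 \begin{equation}\label{eq:dir}
  \sup_{t\le T}\norm{\ee^{t\Delta}v-E_{\Lambda_L}(t)\omega v}\le C\sup_{t\le T}\norm{\chi_{\{D>\rho/2\}}\ee^{t\Delta}v}.
 \end{equation}
 Since $f$ and $f_L$ are null-controls, all $v\in L^2(\R^d)$ satisfy
 \begin{equation}\label{eq:dual}
 \begin{aligned}
  \langle f,\cE v\rangle&=-\langle u_0,\ee^{T\Delta}v\rangle,\\
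  \langle f_L,E_{\Lambda_L}(T-\cdot)v\rangle&=-\langle u_0,E_{\Lambda_L}(T)v\rangle.
 \end{aligned}
 \end{equation}
 Use the first identity with $\theta\varphi$ and the second with $\omega\theta\varphi$. By~\eqref{eq:tail} and~\eqref{eq:dir} we get $\langle f-f_L,\cE(\theta\varphi)\rangle\approx0$. With~\eqref{eq:phi}, this means
 \begin{equation}\label{eq:first}
  \langle f-f_L,f\rangle\approx0.
 \end{equation}

 Next, $\chi_S\cE(\theta\psi)$ has norm at most $C$ by~\eqref{eq:psi} and~\eqref{eq:tail}. On $\{D\le-\rho/2\}$ it is $\approx f_L$ by~\eqref{eq:psi} and~\eqref{eq:approx}, while $f\approx0$ on the complement. Moreover, \eqref{eq:psi} and~\eqref{eq:wobs} with the weight $\ee^{-\mu D}$ show that $\chi_{\Lambda_R}\ee^{T\Delta}(1-\theta)\psi\approx0$. Using~\eqref{eq:dual} twice, we obtain
 \begin{align*}
  \langle f,f_L\rangle&\approx\langle f,\cE(\theta\psi)\rangle=-\langle u_0,\ee^{T\Delta}\theta\psi\rangle\\
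  &\approx-\langle u_0,E_{\Lambda_L}(T)\varphi_{\Lambda_L}^\eta\rangle=\langle f_L,f_{\Lambda_L}^\eta\rangle\approx\norm{f_L}^2.
 \end{align*}
 Together with~\eqref{eq:first}, this gives $\norm{f-f_L}^2\approx0$.

 Finally, $\sup_{t\le T}\norm{(\ee^{t\Delta}-E_{\Lambda_L}(t))\chi_{\{D\le0\}}}\approx0$ by~\eqref{eq:DG} and~\eqref{eq:dir}. As $f_L\approx f\approx\chi_{\{D\le0\}}f$, the formula for the mild solution shows that $u_{\Lambda_L}(t)\approx u_{\R^d}(t)$ uniformly on $[0,T]$.
\end{proof}

\section{Slow convergence and proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We couple a narrow, fully controlled well weakly to a half-line with a large potential. On $(0,M)$ the control acts only very close to the integers. The modes $\sin(\pi nx)$ satisfy the Dirichlet condition at $M$ and are almost invisible from $S$. On $\Omega$ they therefore impose moment conditions, in the sense of~\cite{FR}, on the control in the well. On $\R$ they do not.

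Let $b\ge5$ be an absolute constant to be fixed in Lemma~\ref{lem:cost}, and let $M\ge\ee^b$ be an integer. Set
\[
 \eps=M^{-4},\qquad N=\lfloor b^{-1}\ln M\rfloor,\qquad\text{so that}\quad\ee^{bN}\le M\le\ee^{2bN}.
\]
Choose $\beta\in C_c^\infty((-\eps^3,0))$ with $\beta\ge0$ and $\norm\beta=1$, and put $\phi=\eps+\beta$. We take $u_0=\beta$, $\Omega=(-M,M)$, and
\[
 V=\begin{cases}\phi''/\phi,&x<0,\\N^2,&x\ge0,\end{cases}\qquad
 S=(-\infty,0)\cup\bigcup_{j=1}^M(j-\eps,j)\cup(M,\infty).
\]
Integration by parts gives $\int_{-\infty}^0(\abs{v'}^2+V\abs v^2)=\int_{-\infty}^0\abs{v'-v\phi'/\phi}^2$. Hence, for $H\in\{H_\Omega,H_\R\}$,
\begin{equation}\label{eq:form}
 H\ge N^2\chi_{(0,\infty)}\ge0.
\end{equation}
In this section $C$ and the constants in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:cost}
 There is an absolute constant $K_0\ge1$, independent of $b$, such that for $0<\tau\le1$,
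 \begin{equation}\label{eq:crude}
  C_\tau(\Omega)\le M^6\ee^{N^2\tau+K_0/\tau},\qquad C_\tau(\R)\le M^3\ee^{N^2\tau+K_0/\tau}.
 \end{equation}
 With $b=1600K_0$ and $k=12b+1+K_0$, both costs are at most $2\ee^{k^2/\tau}$.
\end{lemma}

\begin{proof}
 As in~\cite{EZ}, we average in time against a Gevrey function. For a non-increasing summable sequence $(a_i)_{i\ge0}$ of positive numbers, \cite[Theorem~1.3.5]{Ho} provides a smooth $h\ge0$ supported in $[0,\sum a_i]$ with $\int h=1$ and $\abs{h^{(m)}}\le2^m/(a_0\cdots a_m)$. Take $a_i=8/\max(i,n)^2$ with $n=\lceil24/\tau\rceil$. Then $\sum a_i\le\tau$. Since $\prod_{i=1}^m\max(i,n)\le m!\,\ee^n$, we have $\abs{h^{(m)}}\le\ee^{C/\tau}4^{-m}(2m)!$.

 Let $U(t)=\ee^{-tH}\varphi$ and $\psi=\int_0^\tau h(t)\ee^{N^2t}U(t)\,\dd t$. By the spectral theorem, $\norm{U(\tau)}\le\norm\psi$. For $x>0$ the function $\ee^{N^2t}U$ solves the free heat equation. Integrating by parts in $t$, we find for every interval $I\subset(0,\infty)$ in the domain that
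 \begin{equation}\label{eq:gevrey}
  \norm{\psi^{(2m)}}_{L^2(I)}\le P\,4^{-m}(2m)!\,\norm U_{L^2((0,\tau)\times I)},\qquad P=\ee^{N^2\tau+C/\tau}.
 \end{equation}
 For $m=0$ this holds on every interval. By~\eqref{eq:gevrey}, the restriction of $\psi$ to $[0,M]$, respectively $[0,\infty)$, is represented by its Taylor series up to distance $1$ from any point. For $I_j=(j-\eps,j)$, scaling gives
 \[
  \abs{v(j)}+\eps\abs{v'(j)}\le C\eps^{-1/2}\bigl(\norm v_{L^2(I_j)}+\eps^2\norm{v''}_{L^2(I_j)}\bigr).
 \]
 Apply this to $v=\psi^{(2m)}$, and put $o_j=\norm U_{L^2((0,\tau)\times I_j)}$. Within distance $1$ of $j$, the even part of the Taylor series at $j$ is then bounded by $CP\eps^{-1/2}o_j$, and the odd part by $CP\eps^{-3/2}o_j$. Thus $\norm\psi_{L^2(j-1,j)}\le CPM^6o_j$ for $1\le j\le M$. By~\eqref{eq:obs}, this proves the first bound in~\eqref{eq:crude}.

 On $\R$ we use only the even part, which gives
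 \[
  \norm\psi_{L^2(j-1,j)}\le\norm\psi_{L^2(j,j+1)}+CPM^2o_j.
 \]
 Iterating up to $(M,M+1)\subset S$, we get $\norm\psi_{L^2(j-1,j)}\le CPM^{5/2}\norm U_{L^2((0,\tau)\times S)}$. Summing the squares proves the second bound.

 By~\eqref{eq:crude}, both costs are at most $\ee^{k/\tau}$ for $\tau\le1/N$, and hence at most $\ee^{kN}$ for $\tau\ge1/N$. This settles the last claim for $\tau\le k/N$. For $\tau>k/N$, use on $(0,\tau-k/N)$ the feedback control $-\gamma(t)\chi_{(-\infty,0)}u(t)$ with $\gamma(t)=k^2/(\tau-t)^2\le N^2$. By~\eqref{eq:form} we have $H+\gamma\chi_{(-\infty,0)}\ge\gamma$. For an initial state of norm one, it follows that
 \[
  \norm{u(t)}\le\exp\bigl(k^2/\tau-k^2/(\tau-t)\bigr).
 \]
 As $y^2\ee^{-y}\le1$ for $y\ge0$, the feedback control has norm at most $\ee^{k^2/\tau}$. The state at time $\tau-k/N$ has norm at most $\ee^{k^2/\tau-kN}$, so it can be removed in the remaining time by a control of norm at most $\ee^{k^2/\tau}$.
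\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
 Part (a) follows from~\eqref{eq:form} and Lemma~\ref{lem:cost} with $K=k^2$. For (b), let $M$ be large. We compare both controls with the time-independent function $-\beta\in\cU$. Fix a real $\omega\in C_c^\infty((-1,1))$ with $\omega=1$ on $[-\frac12,\frac12]$, and put $\Phi=\beta+\eps\omega$. Since $\Phi=\phi$ on $(-\frac12,0)$, we have $\norm{H\Phi}\le CN^2\eps$. Therefore
 \begin{equation}\label{eq:still}
  \norm{\ee^{-tH}\beta-\beta}\le CN^2\eps,\qquad0\le t\le1.
 \end{equation}

 \emph{Step 1: the control on $\R$.} Let $\delta=2K_0/\ln M$. Then $N^2\delta\le\frac14\ln M$, so $C_\delta(\R)\le M^{15/4}$ by~\eqref{eq:crude}. By~\eqref{eq:still}, the control $-\beta/(1-\delta)$ on $(0,1-\delta)$ leaves a state of norm $O(N^2\eps)$. Removing it on $(1-\delta,1)$ shows that
 \[
  \norm{f_\R}^2\le(1-\delta)^{-1}+O(N^4M^{-1/2}).
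 \]
 Pairing $u_\R(1)=0$ with $\beta$ and using~\eqref{eq:still} gives $\langle f_\R,\beta\rangle_\cU=-1+O(N^2\eps)$. Hence
 \begin{equation}\label{eq:near}
  \norm{f_\R+\beta}^2\le\frac\delta{1-\delta}+O(N^4M^{-1/2})\le2\delta\le\frac1{400N}.
 \end{equation}

 \emph{Step 2: approximate eigenfunctions on $\Omega$.} For $x\le0$ put
 \[
  q(x)=\int_{-\infty}^x\phi(y)^{-2}\int_{-\infty}^y\phi(s)\beta(s)\,\dd s\,\dd y,
 \]
 and let $m_0=\int\phi\beta\in[1,2]$. Then $q$ vanishes for $x\le-\eps^3$, and $0\le q\le2\eps$. Moreover, $-(\phi q)''+V\phi q=-\beta$ and $(\phi q)'(0)=m_0/\eps$. For $N<n\le2N$ let $\lambda_n=N^2+\pi^2n^2\le41N^2$ and
 \[
  \zeta_n(x)=\begin{cases}\phi(x)q(x),&-M\le x\le0,\\[2pt]
  \eps q(0)\omega(x)+\dfrac{m_0\sin(\pi nx)}{\eps\pi n},&0\le x\le M.\end{cases}
 \]
 This function is $C^1$ at $0$ and lies in the domain of $H_\Omega$. It satisfies
 \[
  \norm{(H_\Omega-\lambda_n)\zeta_n+\beta}\le CN^2\eps,\qquad\norm{\chi_S\zeta_n}\le C\sqrt{M\eps}.
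 \]
 For $e_n=\Phi-\lambda_n\zeta_n$ it follows that
 \begin{equation}\label{eq:quasi}
  \norm{(H_\Omega-\lambda_n)e_n}+\norm{\chi_Se_n-\beta}\le CN^4M^{-3/2}.
 \end{equation}

 \emph{Step 3: the moment conditions.} Let $g$ be a null-control on $\Omega$. We claim that
 \begin{equation}\label{eq:far}
  \norm{g+\beta}\ge\frac1{10\sqrt N}.
 \end{equation}
 We may assume $\norm g\le2$, so that the solution satisfies $\norm{u(t)}\le3$. Put $y(t)=\langle g(1-t),\beta\rangle$. Test~\eqref{eq:system} with $\ee^{-\lambda_n(1-t)}e_n$, and use $u(1)=0$ and~\eqref{eq:quasi}. For large $M$ this gives
 \begin{equation}\label{eq:moments}
  \Bigl|\int_0^1y(t)\ee^{-\lambda_nt}\dd t\Bigr|\le2\ee^{-N^2}+CN^4M^{-3/2}\le\ee^{-5N}.
 \end{equation}

 Let $B(s)=\prod_n\frac{\lambda_n-s}{\lambda_n+s}$, where $N<n\le2N$, and let $p(t)=\sum_nc_n\ee^{-\lambda_nt}$ be the function with Laplace transform $(1-B(s))/s$. Evaluating this transform at $0$ and at the $\lambda_n$ gives
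 \[
  \int_0^\infty p^2=\sum_n\frac{c_n}{\lambda_n}=\int_0^\infty p=\sum_n\frac2{\lambda_n}=:\sigma\ge\frac2{41N}.
 \]
 Since $\abs{\lambda_m-\lambda_n}\ge2\pi^2N\abs{m-n}$, the residues satisfy
 \[
  \abs{c_n}=2\prod_{m\ne n}\frac{\lambda_m+\lambda_n}{\abs{\lambda_m-\lambda_n}}\le\frac{2(10N)^{N-1}}{(N-1)!}\le30^N.
 \]
 So $\sum_n\abs{c_n}\le\ee^{4N}$. By~\eqref{eq:moments} and the Cauchy--Schwarz inequality,
 \[
  \sqrt\sigma\,\norm{g+\beta}\ge\Bigl|\int_0^1(y+1)p\Bigr|\ge\sigma-\ee^{4N-N^2}-\ee^{-N}\ge\frac\sigma2.
 \]
 This proves~\eqref{eq:far}. Combining it with~\eqref{eq:near} and $b\ge400$, we conclude that
 \[
  \norm{g-f_\R}\ge\frac1{20\sqrt N}\ge(\ln M)^{-1/2}.\qedhere
 \]
\end{proof}

\appendix
\section{Weighted observability}\label{sec:app}

We prove~\eqref{eq:wobs} by the usual combination of propagation of smallness with an iteration in time, cf.~\cite{Mi,AEWZ}. The following is a special case of~\cite[Theorem~4]{AEWZ}, combined with Cauchy's estimates.

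\begin{proposition}\label{prop:small}
 Let $0<r\le G$. There are $C>0$ and $\alpha\in(0,1)$, depending only on $d,r,G$, such that every entire function $F$ with $\abs F\le M$ on $\{z\in\C^d:\abs z\le3G\}$ satisfies
 \[
  \sup_{x\in\R^d,\,\abs x\le G}\abs{F(x)}\le C\norm F_{L^2(B(0,r))}^\alpha M^{1-\alpha}.
 \]
\end{proposition}

\begin{proof}[Proof of~\eqref{eq:wobs}]
 Put $U(t)=\ee^{t\Delta}\varphi$ and $m(t)=\norm{wU(t)}$. Since $w(x)\le\ee^{\abs{x-y}}w(y)$, Young's inequality gives $m(t)\le Cm(s)$ for $0\le s<t\le T$. For $z\in\C^d$ with $\abs{z-z_j}\le3G$ and $y\in\R^d$ we have
 \[
  \abs{p_{t-s}(z-y)}\le C\ee^{C/(t-s)}\ee^{-\abs{z_j-y}^2/(8T)}.
 \]
 The centres $z_j$ are $2r$-separated, so the Schur test yields
 \begin{equation}\label{eq:complex}
  \Bigl(\sum_jw(z_j)^2M_j(t)^2\Bigr)^{1/2}\le C\ee^{C/(t-s)}m(s).
 \end{equation}
 The closed balls of radius $G$ about the $z_j$ cover $\R^d$. Proposition~\ref{prop:small}, H\"older's inequality, and~\eqref{eq:complex} therefore give
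 \[
  m(t)\le C\ee^{C/(t-s)}\norm{w\chi_SU(t)}^\alpha m(s)^{1-\alpha}.
 \]
 Let $0<\tau\le T$ and $q=1-\alpha/2$. Take $s=q\tau$ and choose $t\in(\frac{1+q}2\tau,\tau)$ with $\norm{w\chi_SU(t)}\le C\tau^{-1/2}[\varphi]_w$. Then
 \[
  m(\tau)\le C\ee^{C/\tau}[\varphi]_w^\alpha\,m(q\tau)^{1-\alpha}.
 \]
 As $(1-\alpha)/q<1$, there is $K'$ with $C+K'(1-\alpha)/q\le K'$. The finite quantity $X=\sup_{0<\tau\le T}\ee^{-K'/\tau}m(\tau)$ then satisfies $X\le C[\varphi]_w^\alpha X^{1-\alpha}$, so that $X\le C[\varphi]_w$. This bounds the first term in~\eqref{eq:wobs}. The bound for the second follows from~\eqref{eq:complex} with $s=t/2$.
\end{proof}

\end{document}
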